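\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\rm T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\An}{\textnormal{ANCG}$_\nu$}
\newcommand{\Au}{\textnormal{ANCG}$_{\rm u}$}
\newcommand{\CG}{\textnormal{\texttt{CappedCG}}}

\title{Exact iteration complexity of adaptive Newton-CG methods for unconstrained optimization with H\"older continuous Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine what it costs a Newton-conjugate gradient (Newton-CG) method to take its damping parameter from the current gradient norm. For nonconvex functions on $\R^n$ with $(H_f,\nu)$-H\"older continuous Hessian, we prove that both adaptive methods of Zeng, Zhang and He need
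\[
\Theta\big(H_f^{1/(1+\nu)}\epsilon^{-(2+\nu)/(1+\nu)}\min\{n,\ \ln\ln(1/\epsilon)\}\big)
\]
iterations in the worst case to find an $\epsilon$-stationary point. These methods thus have the optimal order in every fixed dimension, but the dimension-free bound claimed for them does not hold. Within their line-search framework, no function of the current gradient norm gives the optimal order uniformly in $n$. We also show that damping by the smallest gradient norm seen so far removes the loss. The resulting method needs no problem parameters and no line search, solves one linear system per iteration, and converges with order $1+\nu$ to nondegenerate local minimizers.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ may be nonconvex and $\nabla^2f$ is H\"older continuous with modulus $H_f$ and exponent $\nu\in(0,1]$. We count the iterations needed to reach an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$. If $\Delta_f$ bounds the initial function value gap, the benchmark is
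\begin{equation}\label{Neps}
N_\epsilon:=\Delta_fH_f^{\frac1{1+\nu}}\epsilon^{-\frac{2+\nu}{1+\nu}} .
\end{equation}
Regularized Newton methods attain this bound \cite{NP06,GN17}. Its order is optimal within a large class of second-order methods \cite{CGT18}, and among all methods in high dimension when $\nu=1$ \cite{CDHS20}.

Newton-CG methods replace the higher-order subproblems of \cite{NP06,GN17} with the linear system
\begin{equation}\label{system}
\big(\nabla^2f(x^k)+2\varepsilon_kI\big)d=-\nabla f(x^k).
\end{equation}
The capped CG procedure of \cite{ROW20} either solves \eqref{system} approximately or returns a direction of negative curvature. A damping parameter $\varepsilon_k$ tied to the target $\epsilon$ gives the optimal order \cite{ROW20,HHL23}, but only linear local convergence. The standard way to recover superlinear convergence is to make $\varepsilon_k$ a power of $\|\nabla f(x^k)\|$. For $\nu=1$, the bounds for this choice carry an extra factor $\ln(1/\epsilon)$ in \cite{GJT23} and $\ln\ln(1/\epsilon)$ in \cite{Zhou25}.

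Zeng, Zhang and He \cite{ZZH26} recently proposed two such methods for general $\nu$ and stated an $\cO(N_\epsilon)$ bound for both, with constants that do not involve $n$. Their removal of the logarithm rests on a summation lemma that fails for the exponents at which it is used (see Section~\ref{sec:lower}). Without that lemma, their argument gives $\cO(N_\epsilon\ln(1/\epsilon))$. This leads to our question: \emph{does damping by the current gradient really cost anything, and if so, which feature of the problem sets the cost?}

There is a cost, and it comes from the spectrum of the Hessian. One negative curvature step can create large gradient components along eigenvectors whose eigenvalues have very different sizes. The largest component then sets the damping, and this damping is too strong for the other components to move. The method has to remove them one at a time, while $f$ barely decreases.\vspace{0.2cm}

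\noindent\textbf{Contributions. } Our results hold for every $\nu\in(0,1]$.
\begin{itemize}
\item We prove that both methods of \cite{ZZH26} have worst-case iteration complexity
\[
\Theta\big(N_\epsilon\min\{n,\ln\ln(1/\epsilon)\}\big)
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound shows that a run of unproductive iterations forces the Hessian to have proportionally many distinct eigenvalues. The lower bound holds for all admissible line-search parameters. To our knowledge, it is the first proof that a logarithmic loss actually occurs for gradient-norm damping.
\item We show that the loss cannot be avoided by another formula. With the same line search, no rule $\varepsilon_k=\phi(\|\nabla f(x^k)\|)$ has complexity $\cO(N_\epsilon)$ uniformly in $n$ (Theorem~\ref{thm:phi}).
\item We give a Newton-CG method with dimension-free complexity $\cO(N_\epsilon)$ and local order $1+\nu$ that knows none of $\nu$, $H_f$ and $\epsilon$ (Theorems~\ref{thm:new-global} and~\ref{thm:new-local}). The local orders in \cite{ZZH26} are $(1+2\nu)/(1+\nu)$ and $\min\{1+\nu,3/2\}$.
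\end{itemize}

\noindent\textbf{Related literature. } We review the closest work and indicate which ideas we borrow.

\paragraph{\it The Lipschitz-Hessian regime.}
Damping by $\|\nabla f(x^k)\|^{1/2}$ was analyzed for convex problems in \cite{Mish23} and for nonconvex problems in \cite{GJT23}. Both analyses single out the iterations that reduce the gradient by a constant factor, and so does ours. Zhou et al.\ \cite{Zhou25} observed that the ratio $\|\nabla f(x^k)\|/\epsilon$ falls superlinearly along unproductive iterations. This is the source of the $\ln\ln$ term in their upper bound and in ours. They also removed the extra factor by using the smallest gradient norm seen so far, and they obtained quadratic local convergence with up to two linear systems per iteration. The algorithms of \cite{GJT23,Zhou25} have different acceptance and update rules from those studied here, and we claim no lower bound for them. Building a slow example along the trajectory of a method is a standard technique; see \cite{CGT18}. By Theorem~\ref{thm:upper}, however, no example of bounded dimension can show the present effect.

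\paragraph{\it The H\"older-Hessian regime.}
Universal regularized Newton methods were developed in \cite{GN17}, and Newton-CG methods with $\epsilon$-dependent damping in \cite{HHL23}. Our Lemmas~\ref{lem:ls} and~\ref{lem:omega} rework descent estimates of \cite{HHL23,ZZH26}. The method of Section~\ref{sec:new} combines the running minimum of \cite{Zhou25} with damping that is linear in the gradient norm, as in \cite{DMN24,GJT25}, and with a bound on the step length, as in \cite{CRRW21,GJT25}. Universal global and local guarantees for trust-region methods are studied in \cite{Sir26}. Our claims in Section~\ref{sec:new} concern methods that solve one linear system per iteration.\vspace{0.2cm}

\noindent\textbf{Organization. } Section~\ref{sec:pre} fixes the problem class. Section~\ref{sec:main} determines the complexity of damping by the current gradient. Section~\ref{sec:new} presents the modified method, and Section~\ref{sec:con} concludes. All proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:cg} states the facts about capped CG that we use.\vspace{0.2cm}

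\noindent\textbf{Notations. } The symbol $\|\cdot\|$ stands for the Euclidean norm and the operator norms it induces. We write $g_k=\nabla f(x^k)$ and $H_k=\nabla^2f(x^k)$, and we set $\sgn(0)=1$. The set $\{x:f(x)\le f(x^0)\}$ is denoted by $\mathscr L_f(x^0)$, and its closed $r$-neighborhood by $\mathscr L_f(x^0;r)$. The letters $c$ and $C$ denote positive constants that depend only on $\nu$ and on the line-search parameters $\eta,\theta$. Their values may change from line to line.

\section{Preliminaries and basic assumptions}\label{sec:pre}
We work with the problem class of \cite{ZZH26}. Fix $\Delta_f,U_g,U_H>0$, $H_f\ge1$ and $\nu\in(0,1]$, and let $r_d:=\max\{1.1,1.1U_g,U_H\}$.

\begin{assumption}\label{as:1}
The function $f$ is of class $\mathcal C^2$, the set $\mathscr L_f(x^0)$ is compact, and every $x$ in this set satisfies $f(x)\ge f(x^0)-\Delta_f$, $\|\nabla f(x)\|\le U_g$ and $\|\nabla^2f(x)\|\le U_H$.
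\end{assumption}

\begin{assumption}\label{as:2}
For all $x,y\in\mathscr L_f(x^0;r_d)$, we have $\|\nabla^2f(y)-\nabla^2f(x)\|\le H_f\|y-x\|^\nu$.
\end{assumption}

For $s\ne0$, define the Taylor residuals and their normalized versions by
\begin{align*}
\mathcal R_0(x,s)&:=\big|f(x+s)-f(x)-\nabla f(x)\T s-\tfrac12s\T\nabla^2f(x)s\big|,&\mathcal H_0(x,s)&:=2\mathcal R_0(x,s)/\|s\|^{2+\nu},\\
\mathcal R_1(x,s)&:=\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|,&\mathcal H_1(x,s)&:=\mathcal R_1(x,s)/\|s\|^{1+\nu}.
\end{align*}
Integration along the segment from $x$ to $x+s$ gives
\begin{equation}\label{taylor}
\mathcal H_0(x,s)\le H_f,\qquad\mathcal H_1(x,s)\le H_f\qquad\text{if }x\in\mathscr L_f(x^0)\text{ and }\|s\|\le r_d .
\end{equation}
For a given method, let $K_\epsilon$ be the first index $k$ with $\|g_k\|\le\epsilon$. The \emph{worst-case complexity} $\mathcal K_n(\epsilon)$ is the supremum of $K_\epsilon$ over all pairs $(f,x^0)$ in dimension $n$ that satisfy Assumptions~\ref{as:1} and~\ref{as:2}.

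\section{Newton-CG methods damped by the current gradient}\label{sec:main}

\subsection{Algorithm framework}
Both methods of \cite{ZZH26} follow Algorithm~\ref{alg:old}. The subroutine \CG{} returns an approximate solution of \eqref{system} (type SOL) or a direction with curvature below $-\varepsilon_k$ (type NC); see Lemma~\ref{lem:cg}.

\begin{algorithm}[ht]
\caption{The line-search Newton-CG framework of \cite{ZZH26}}\label{alg:old}
\small\DontPrintSemicolon
\KwIn{$x^0\in\R^n$ and $\eta,\theta\in(0,1)$.}
\For{$k=0,1,\dots$ as long as $g_k\neq0$}{
Choose $\varepsilon_k>0$ and $\zeta_k\in(0,1/2]$, and call $(d,\text{d\_type})\leftarrow\CG(H_k,g_k,\varepsilon_k,\zeta_k)$.\;
For type SOL, set $d^k=d$. For type NC, set $\lambda_k=|d\T H_kd|/\|d\|^2$ and $d^k=-\sgn(d\T g_k)\lambda_kd/\|d\|$.\;
Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ that satisfies \eqref{ls}.\;
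Set $s^k=\alpha_kd^k$ and $x^{k+1}=x^k+s^k$.\;
}
\end{algorithm}

The line-search test is
\begin{equation}\label{ls}
f(x^k)-f(x^k+\alpha d^k)>\begin{cases}\eta\varepsilon_k\alpha\|d^k\|^2&\text{for type SOL},\\ \frac\eta2\lambda_k\|\alpha d^k\|^2&\text{for type NC}.\end{cases}
\end{equation}
Write $u_k:=\|g_k\|$ and $\delta_k:=f(x^k)-f(x^{k+1})$. Starting from some $\gamma_0\ge1$, both methods take
\[
\varepsilon_k=\gamma_k^{1-a}u_k^a,\qquad\zeta_k=\min\{1/2,u_k^a\}.
\]
\begin{itemize}
\item \An{} \cite[Algorithm~1]{ZZH26} uses $a=\nu/(1+\nu)$ and $\gamma_{k+1}=\max\{\gamma_k,\sigma_k\}$. If $\alpha_k=1$, then $\sigma_k=\mathcal H_1(x^k,d^k)$ for type SOL and $\sigma_k=0$ for type NC. If $\alpha_k<1$, then $\sigma_k=\max\{\mathcal H_0(x^k,d^k),\mathcal H_0(x^k,s^k/\theta)\}$ for type SOL and $\sigma_k=\mathcal H_0(x^k,s^k/\theta)$ for type NC.
\item The universal method \Au{} \cite[Algorithm~2]{ZZH26} uses $a=1/2$ and $\eta\le1/2$. For type SOL, it takes $\alpha_k=1$ without testing \eqref{ls} if $f(x^k+d^k)\le f(x^k)$ and $\|\nabla f(x^k+d^k)\|\le u_k/2$. It doubles $\gamma_k$ if
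\begin{equation}\label{double}
u_{k+1}>u_k/2\quad\text{and}\quad\begin{cases}\delta_k<c_{\rm sol}u_k^2/\varepsilon_k&\text{for type SOL},\\ \alpha_k<\theta/\gamma_k&\text{for type NC},\end{cases}
\end{equation}
where $c_{\rm sol}:=\eta(1-\eta)\theta/400$, and keeps $\gamma_k$ otherwise.\footnote{We read two details of \cite{ZZH26} as its proofs do. Its Algorithm~1 assigns no $\sigma_k$ after a full NC step, so we leave $\gamma_k$ unchanged there. Its Algorithm~2 prints $\varepsilon_k^{1/2}$ in the SOL test, whereas the proofs use $\varepsilon_k$. With the printed exponent, the line search would not terminate on a linear function of small slope.}
\end{itemize}
Both methods are monotone and satisfy $\|d^k\|\le\max\{1,U_g,U_H\}\le r_d$. Hence \eqref{taylor} applies to all their trial steps.

It is convenient to work in \emph{scaled variables}. Given $\tau,\ell>0$, write $f(x)=\tau\ell F(x/\ell)$. We measure lengths in units of $\ell$, gradients in units of $\tau$, and function values in units of $\tau\ell$. The unit for Hessians, $\varepsilon_k$ and $\lambda_k$ is $\tau/\ell$, and the unit for H\"older moduli and $\sigma_k$ is $\tau/\ell^{1+\nu}$. We keep the same symbols and do not rescale $\gamma_k$. Then Lemma~\ref{lem:cg} and \eqref{ls} hold with $F$ in place of $f$. With $\omega_k:=\ell(\gamma_k/\tau)^{1-a}$ and $\Gamma:=\tau/\ell^2$, we have
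\begin{equation}\label{scaled}
\varepsilon_k=\omega_ku_k^a,\qquad\zeta_k=\min\{1/2,(\tau u_k)^a\},\qquad\|d^k\|=\Gamma\lambda_k\ \text{ for type NC}.
\end{equation}
The update of \An{} becomes $\omega_{k+1}^{1+\nu}=\max\{\omega_k^{1+\nu},\sigma_k\}$. In \Au, a doubling multiplies $\omega_k$ by $\sqrt2$, and the NC condition in \eqref{double} becomes $\|s^k\|<\theta\lambda_k/\omega_k^2$. The following estimates hold in any scaling.

\begin{lemma}\label{lem:ls}
Every iteration of Algorithm~\ref{alg:old} has the following properties.
\begin{enumerate}
\item[\rm(i)] If $\alpha\in(0,1]$ violates \eqref{ls}, then $\mathcal H_0(x^k,\alpha d^k)\|\alpha d^k\|^\nu$ is at least $2(1-\eta)\varepsilon_k$ for type SOL, and at least $(1-\eta)\lambda_k>(1-\eta)\varepsilon_k$ for type NC.
\item[\rm(ii)] If $\alpha_k$ satisfies \eqref{ls}, then $\delta_k\ge\frac\eta2\varepsilon_k\|s^k\|^2$.
\item[\rm(iii)] For type SOL with $\alpha_k=1$, we have $\|g_{k+1}+2\varepsilon_kd^k\|\le\frac14\varepsilon_k\|d^k\|+\mathcal R_1(x^k,d^k)$.
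\end{enumerate}
\end{lemma}

\subsection{Global complexity bound}\label{sec:upper}
In this subsection, the method is \An{} or \Au, Assumptions~\ref{as:1} and~\ref{as:2} hold, and
\begin{equation}\label{range}
H_f\ge\gamma_0,\qquad\epsilon\le\min\{1,\Delta_f^{2/3},U_g/16\}.
\end{equation}
We scale with $\tau=\epsilon$ and $\ell=(\epsilon/H_f)^{1/(1+\nu)}$, and we fix a finite integer $K$ with $1\le K\le K_\epsilon$. The H\"older modulus is now $1$, and
\begin{equation}\label{basic}
u_k>1\ \ (k<K),\qquad\sum_k\delta_k\le N_\epsilon,\qquad1\le1/\omega_0\le\Gamma^{1/2}\le N_\epsilon .
\end{equation}
The last chain follows from \eqref{range} and $1/2\le1-a\le1/(1+\nu)$.

We cut $\{0,\dots,K-1\}$ into \emph{blocks} of consecutive indices by cutting after each $k$ with $u_{k+1}>u_k/2$. For a block $\mathbb B$, let $\omega_{\mathbb B}$ be the value of $\omega_k$ at its first index.

\begin{lemma}\label{lem:omega}
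We have $\omega_k\le3$ for all $k<K$, and $\sum_{\mathbb B}1/\omega_{\mathbb B}\le CN_\epsilon$.
\end{lemma}

Let $E:=10^5/(\theta(1-\eta))$. We cover the iterations $k<K$ by four sets:
\begin{align*}
\mathbb K_1&:=\{k:\delta_k\ge\eta/2\},&\mathbb K_3&:=\{k:\alpha_k\text{ violates }\eqref{ls}\},\\
\mathbb K_2&:=\{k:\varepsilon_k<E\},&\mathbb K_4&:=\{0,\dots,K-1\}\setminus(\mathbb K_1\cup\mathbb K_2\cup\mathbb K_3).
\end{align*}
The first two sets are easy to count. The third is empty for \An. For \Au, it consists of long steps that may not decrease $F$ at all. The next lemma shows that such steps cannot have large damping near an earlier iterate with a small gradient.

\begin{lemma}\label{lem:exempt}
If $k\in\mathbb K_3$ and $j\le k$, then $\varepsilon_k\le10\max\{\|x^k-x^j\|^\nu,u_j^{\nu/(1+\nu)}\}$. Moreover, $|\mathbb K_3|\le CN_\epsilon+\log_2u_0$.
\end{lemma}

The iterations in $\mathbb K_4$ cause the loss. Along a run of them the Hessian is almost constant, and each step forces an eigenvalue into a prescribed interval.

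\begin{lemma}\label{lem:spectrum}
Suppose that $\{p,p+1,\dots,q\}\subseteq\mathbb K_4$. Then the following statements hold.
\begin{enumerate}
\item[\rm(i)] For $p\le k\le q$, we have $u_k\ge10^9$ and $u_{k+1}\le u_k^{1/3}$.
\item[\rm(ii)] For $p\le k<q$, the matrix $H_p$ has an eigenvalue whose modulus lies in $[u_{k+1},u_k^2]$.
\end{enumerate}
Consequently, $q-p\le\min\{2n,\ \ln\ln(U_g/\epsilon)\}$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:1} and~\ref{as:2} and condition \eqref{range}, both \An{} and \Au{} satisfy
\[
K_\epsilon\le C\Big(N_\epsilon+\ln\frac{U_g}\epsilon\Big)\min\Big\{n,\ \ln\ln\frac{U_g}\epsilon\Big\}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:upper}. In particular, Theorems~1 and~3 of \cite{ZZH26} are true if their constants are allowed to grow linearly with $n$.

\subsection{A matching lower bound}\label{sec:lower}
We first locate the gap in the dimension-free argument. Lemma~10 of \cite{ZZH26} asserts that positive numbers with $\sum_iz_i^p\le1$ satisfy $\sum_i\ln(z_i/\epsilon)\le\max\{1/p,1/q\}/(e\epsilon^q)$ for all $p,q>0$. If there are $\lfloor(e\epsilon)^{-p}\rfloor$ numbers, all equal to $e\epsilon$, then the left side equals $\lfloor(e\epsilon)^{-p}\rfloor$. The assertion therefore fails for $q<p$ and small $\epsilon$. It is applied with $(p,q)=(2,1)$ and $(2,1/2)$ to count the iterations that follow NC steps. We now show that these iterations can indeed be too numerous.

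We construct $F$ in scaled variables. Fix an integer $J\ge0$ and a number $\kappa\in(0,1]$, and set
\[
\rho:=\frac{\nu c_{\rm sol}}4\le\frac{\nu\theta}{6400},\qquad M:=\frac5\eta,\qquad A_0:=1,\qquad A_1:=\frac M{\kappa\rho^2},\qquad A_{j+1}:=A_j^{4/a}\quad(j\ge1).
\]
For $x=(t,y)\in\R\times\R^J$, define
\[
F_0(t,y):=-t+\tfrac12y\T\Lambda y,\qquad\Lambda:=\diag(A_1^3,\dots,A_J^3),\qquad w:=(A_1^{-2},\dots,A_J^{-2}).
\]
At $y=w$, the gradient of $F_0$ has the large components $A_1,\dots,A_J$. The displacement and its cost are nevertheless small:
\begin{equation}\label{wsmall}
w\T\Lambda w=\sum_{j=1}^JA_j^{-1}\le2/A_1\le\rho,\qquad2M\|w\|\le\rho/4 .
\end{equation}

Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For a quadratic $Q$, the \emph{bump} at $\bar x$ with profile $Q$ is the function $\chi(\|x-\bar x\|^2/\rho^2)\,Q(x-\bar x)$. If $\bar x=(\bar t,\bar y)$ and $\|\Lambda\bar y\|\le\rho$, the \emph{peak} at $\bar x$ is the bump with profile
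\begin{equation}\label{peak}
Q(s)=2\rho+b\T s-\tfrac12(1+3\rho)\|s\|^2,\qquad b:=-(0,\,w+\Lambda\bar y).
\end{equation}
Since $\|b\|\le2\rho$, a peak takes values in $[0,3\rho]$. Our hard function will be $F_0$ plus a sequence of bumps placed on the trajectory.

Call $(t,y)$ \emph{plain} if $|y_j|\le Mw_j$ for all $j$ and $F=F_0$ on a neighborhood of the half-space $\{(t',y'):t'\ge t\}$. In the next two lemmas, Algorithm~\ref{alg:old} is run with $\Gamma\ge1$ and with parameters such that
\begin{equation}\label{band}
\kappa u_k^a\le\varepsilon_k\le u_k^a\quad\text{and}\quad\zeta_ku_k\le\rho/2\qquad\text{whenever }1\le u_k\le3MA_J .
\end{equation}
The first lemma says that a peak displaces the iterate by a multiple of $(1,w)$.

\begin{lemma}\label{lem:kick}
Let $x^k=(\bar t,\bar y)$, and suppose that $F$ equals $F_0$ plus the peak at $x^k$ on $\{t\ge\bar t-\rho\}$. Then iteration $k$ has type NC, and $s^k=\beta(1,w)$ with $\theta\le\beta\le4/\eta$ and $\|s^k\|\ge\theta\lambda_k$. Every rejected trial step is longer than $3/2$. The point $x^{k+1}$ is plain and satisfies $y^{k+1}_j\ge\theta w_j/2$ for all $j$.
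\end{lemma}

The second says that undoing the displacement in $y$ takes at least $J$ iterations, during which $t$ advances by a bounded amount.

\begin{lemma}\label{lem:recover}
Let $x^p$ be plain. There is a first index $q\ge p$ with $u_q<3$, and the following statements hold.
\begin{enumerate}
\item[\rm(i)] Iterations $p,\dots,q$ are full SOL steps. Each increases $t$, and together they increase $t$ by at most $1/(\kappa(1-2^{-a}))$. For $p\le k<q$, we have $u_{k+1}\le u_k/2$.
\item[\rm(ii)] Iteration $q$ increases $t$ by at least $1/8$, and $\|\Lambda y^{q+1}\|\le\rho$. If the peak at $x^{q+1}$ is added to $F$, this full step is still accepted, and $\delta_q\ge u_q^2/(144\varepsilon_q)$.
\item[\rm(iii)] If $y^p_j\ge\theta w_j/2$ for all $j$, then $q-p\ge J$.
\end{enumerate}
\end{lemma}

The numbers $A_j$ grow doubly exponentially, so a bounded Hessian leaves room for $J$ of order $\ln\ln(1/\epsilon)$. Alternating the two lemmas gives the lower bound. The proofs are in Appendix~\ref{app:lower}.

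\begin{theorem}\label{thm:lower}
There is a constant $L$, depending only on $(\nu,\eta,\theta)$, with the following property. If $H_f\ge L\gamma_0$, then there is $\epsilon_0>0$, independent of $n$, such that both \An{} and \Au{} satisfy
\[
\mathcal K_n(\epsilon)\ge cN_\epsilon\min\{n,\ \ln\ln(1/\epsilon)\}\qquad\text{for all }n\ge1\text{ and }\epsilon\le\epsilon_0 .
\]
The hard functions are smooth and coercive, and their Hessians are $(H_f,\nu)$-H\"older continuous on all of $\R^n$.
\end{theorem}

For small $\epsilon$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match in $\epsilon$, $n$, $\Delta_f$ and $H_f$.

\subsection{General damping rules}
The construction uses the damping only through \eqref{band}. Rules that leave this band are already slow in one dimension. Together, these facts exclude every function of the current gradient norm.

\begin{theorem}\label{thm:phi}
Let $\phi:(0,\infty)\to(0,\infty)$ be any function that does not depend on $\epsilon$. Run Algorithm~\ref{alg:old} with $\varepsilon_k=\phi(\|g_k\|)$ and $\zeta_k=\min\{1/2,\|g_k\|^{\nu/(1+\nu)}\}$. Then, for all sufficiently large $H_f$,
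\[
\limsup_{\epsilon\to0}\ \sup_{n\ge1}\ \mathcal K_n(\epsilon)/N_\epsilon=\infty .
\]
\end{theorem}

\section{A universal Newton-CG method damped by the smallest gradient}\label{sec:new}

\subsection{Algorithm framework}
We return to the original variables. The example above works because a jump in the gradient raises the damping. Algorithm~\ref{alg:new} prevents this by using $m_k:=\min_{j\le k}\|g_j\|$. Its only adaptive parameter is a nonincreasing radius $r_k$, which sets the damping coefficient and also replaces the line search. Each iteration makes one call to \CG{} and evaluates $f$ and $\nabla f$ at one new point.

\begin{algorithm}[ht]
\caption{A universal Newton-CG method without line search}\label{alg:new}
\small\DontPrintSemicolon
\KwIn{$x^0\in\R^n$. Set $r_0=1$.}
\For{$k=0,1,\dots$ as long as $g_k\ne0$}{
Set $\varepsilon_k=m_k/(6r_k)$, and call $(d,\text{d\_type})\leftarrow\CG(H_k,g_k,\varepsilon_k,1/2)$.\;
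For type SOL, set $s^k=\min\{1,r_k/\|d\|\}\,d$. For type NC, set $s^k=-\sgn(d\T g_k)\,r_kd/\|d\|$.\;
If \eqref{acc-a} or \eqref{acc-b} holds, set $(x^{k+1},r_{k+1})=(x^k+s^k,r_k)$. Otherwise set $(x^{k+1},r_{k+1})=(x^k,r_k/2)$.\;
}
\end{algorithm}

The two acceptance tests are
\begin{gather}
f(x^k+s^k)\le f(x^k)-m_kr_k/24,\label{acc-a}\\
f(x^k+s^k)\le f(x^k)\quad\text{and}\quad\|\nabla f(x^k+s^k)\|\le m_k/2 .\label{acc-b}
\end{gather}

\subsection{Global complexity bound}
A step is rejected only when the radius is too large for the current value of $m_k$.

\begin{lemma}\label{lem:accept}
Under Assumptions~\ref{as:1} and~\ref{as:2}, the step $s^k$ is accepted if $12H_fr_k^{1+\nu}\le m_k$. Hence $r_k\ge\min\{1,\frac12(m_k/(12H_f))^{1/(1+\nu)}\}$ for all $k$.
\end{lemma}

\begin{theorem}\label{thm:new-global}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for every $n$ and every $\epsilon\le\min\{1,U_g\}$, Algorithm~\ref{alg:new} satisfies
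\[
K_\epsilon\le576N_\epsilon+\log_2\big(48H_fU_g/\epsilon^2\big).
\]
\end{theorem}

\subsection{Local superlinear convergence}
Near a nondegenerate minimizer, the radius stops changing and $m_k=\|g_k\|$. The damping is then proportional to the gradient norm, which is small enough to preserve the order of Newton's method.

\begin{theorem}\label{thm:new-local}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Suppose that Algorithm~\ref{alg:new} generates an infinite sequence with an accumulation point $x^*$ such that $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succ0$. Then $x^k\to x^*$, only finitely many steps are rejected, and $\|x^{k+1}-x^*\|=\cO(\|x^k-x^*\|^{1+\nu})$.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:new}.

\section{Conclusion}\label{sec:con}
Damping by the current gradient norm costs the adaptive Newton-CG methods of \cite{ZZH26} a factor of exact order $\min\{n,\ln\ln(1/\epsilon)\}$. The loss requires Hessian eigenvalues on many widely separated scales, which is why examples of fixed dimension cannot reveal it. The factor is small at practical accuracies, so our results are consistent with the good numerical performance reported in \cite{ZZH26}. Using the smallest gradient norm instead restores the dimension-free optimal order and allows local order $1+\nu$. We have not tested Algorithm~\ref{alg:new} numerically.

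\appendix
\section{Appendix}\label{app:proofs}

\subsection{Supporting lemma}
\begin{proof}[Proof of Lemma~\ref{lem:ls}]
For type SOL and $\alpha\in(0,1]$, Lemma~\ref{lem:cg}(i) gives
\begin{equation}\label{model}
\alpha g_k\T d+\tfrac{\alpha^2}2d\T H_kd=-\alpha\big(1-\tfrac\alpha2\big)d\T(H_k+2\varepsilon_kI)d-\alpha^2\varepsilon_k\|d\|^2\le-\alpha\varepsilon_k\|d\|^2 .
\end{equation}
So a violation of \eqref{ls} implies $\mathcal R_0(x^k,\alpha d^k)\ge(1-\eta)\varepsilon_k\|\alpha d^k\|^2$. For type NC, we have $g_k\T d^k\le0$, so the quadratic model decreases by at least $\frac12\lambda_k\|\alpha d^k\|^2$. A violation then implies $\mathcal R_0(x^k,\alpha d^k)\ge\frac{1-\eta}2\lambda_k\|\alpha d^k\|^2$. This proves (i). Statement (ii) follows from $\alpha_k\le1$ and $\lambda_k>\varepsilon_k$. Statement (iii) follows from the residual bound in Lemma~\ref{lem:cg}(i) with $\zeta_k\le1/2$.
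\end{proof}

\subsection{Proof of the upper bound}\label{app:upper}

\subsubsection{Proof of Lemma~\ref{lem:omega}}
Note that $\varepsilon_k\ge\omega_k$ for $k<K$. Along with $\omega_k\le3$, we prove that
\begin{equation}\label{dich}
u_{k+1}>u_k/2\quad\Longrightarrow\quad\omega_{k+1}\ge\sqrt2\,\omega_k\ \text{ or }\ \delta_k\ge c/\omega_k .
\end{equation}
A step with $u_{k+1}>u_k/2$ satisfies \eqref{ls}. By Lemma~\ref{lem:ls}(ii), the second alternative therefore follows from a bound $\|s^k\|\ge c/\omega_k$.

\medskip\noindent\textbf{Case 1.} The method is \An. Since $\sigma_k\le1$ and $\omega_0\le1$, we have $\omega_k\le1$. Let $u_{k+1}>u_k/2$. If $\sigma_k>2\omega_k^{1+\nu}$, the first alternative holds. Suppose that $\sigma_k\le2\omega_k^{1+\nu}$.
\begin{itemize}
\item If $\alpha_k<1$, Lemma~\ref{lem:ls}(i) gives $\sigma_k\|s^k/\theta\|^\nu\ge(1-\eta)\omega_k$. Thus $\|s^k\|\ge\theta((1-\eta)/2)^{1/\nu}/\omega_k$.
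\item For a full NC step, \eqref{scaled} and \eqref{basic} give $\|s^k\|\ge\Gamma\omega_k\ge1/\omega_k$.
\item For a full SOL step, we have $\sigma_k\|d^k\|^\nu\le2\omega_k^{1+\nu}(u_k/\varepsilon_k)^\nu=2\varepsilon_k$. Lemma~\ref{lem:ls}(iii) then gives $u_k/2<u_{k+1}\le5\varepsilon_k\|d^k\|$, so $\|s^k\|\ge1/(10\omega_k)$.
\end{itemize}

\noindent\textbf{Case 2.} The method is \Au. Suppose that $u_{k+1}>u_k/2$ and $\gamma_k$ is not doubled. By \eqref{double}, we have $\delta_k\ge c_{\rm sol}/\omega_k$ for type SOL, and $\|s^k\|\ge\theta\lambda_k/\omega_k^2\ge\theta/\omega_k$ for type NC. This proves \eqref{dich}.

To obtain $\omega_k\le2\sqrt2$, we show that no doubling occurs when $\omega_k\ge2$. A full NC step never causes one. A backtracked NC step has $\lambda_k\ge2$, so Lemma~\ref{lem:ls}(i) gives $\|s^k\|\ge\theta(\lambda_k/2)^{1/\nu}\ge\theta\lambda_k/\omega_k^2$. For type SOL, we have $\|d^k\|^\nu\le u_k^{1/2}\le\varepsilon_k/2$. By Lemma~\ref{lem:ls}(i) and (iii), the full step satisfies \eqref{ls} and $u_{k+1}\le3\varepsilon_k\|d^k\|$. If $u_{k+1}>u_k/2$, it follows that $\delta_k\ge\eta u_k^2/(36\varepsilon_k)\ge c_{\rm sol}u_k^2/\varepsilon_k$.

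\medskip
Finally, each block other than the first follows an index $k$ with $u_{k+1}>u_k/2$, and then $\omega_{\mathbb B}\ge\omega_k$. The indices satisfying the first alternative in \eqref{dich} contribute a geometric series. Hence, by \eqref{basic},
\[
\sum_{\mathbb B}1/\omega_{\mathbb B}\le C/\omega_0+C\sum_k\delta_k\le CN_\epsilon .
\]
This completes the proof. \hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:exempt}}
Only \Au{} needs to be considered. Let $k\in\mathbb K_3$, $d=d^k$, $s=x^k-x^j$ and $R=\max\{\|s\|,u_j^{1/(1+\nu)}\}$. Iteration $k$ is a full SOL step that violates \eqref{ls}, so $\|d\|^\nu\ge\varepsilon_k$ by Lemma~\ref{lem:ls}(i).

Suppose that $\varepsilon_k>10R^\nu$. Then $\|d\|>10R\ge\|s\|$, so \eqref{taylor} applies to the step $-s$ from $x^k$. It gives $g_k=H_ks+h$ with $\|h\|\le u_j+\|s\|^{1+\nu}\le2R^{1+\nu}$. Since the method is monotone, it also gives
\[
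0\le F(x^j)-F(x^k)\le-g_k\T s+\tfrac12s\T H_ks+\tfrac12R^{2+\nu}=-\tfrac12g_k\T s-\tfrac12h\T s+\tfrac12R^{2+\nu}.
\]
Hence $g_k\T s\le3R^{2+\nu}$. By Lemma~\ref{lem:cg}(i), we have $\|H_kd+g_k\|\le\frac94\varepsilon_k\|d\|$, and therefore
\begin{align*}
\varepsilon_k\|d\|^2\le-g_k\T d&=g_k\T s-s\T(H_kd+g_k)-h\T d\\
&\le3R^{2+\nu}+\tfrac94\varepsilon_kR\|d\|+2R^{1+\nu}\|d\|\le\big(\tfrac3{1000}+\tfrac9{40}+\tfrac2{100}\big)\varepsilon_k\|d\|^2 .
\end{align*}
This contradiction proves the first claim.

Next, for $k\notin\mathbb K_3$, Lemma~\ref{lem:ls}(ii) gives
\[
\|s^k\|\le\varepsilon_k\|s^k\|^2+1/\varepsilon_k\le2\delta_k/\eta+u_k^{-1/2}/\omega_k .
\]
The sum of $u_k^{-1/2}$ over a block is at most $4$. By Lemma~\ref{lem:omega}, the steps outside $\mathbb K_3$ thus have total length at most $CN_\epsilon$.

Let $\mathbb B_1,\mathbb B_2,\dots$ be the blocks that meet $\mathbb K_3$, in order. Let $p_i$ and $q_i$ be the first and last elements of $\mathbb B_i\cap\mathbb K_3$. Put $q_0=j_1=0$ and $j_i=q_{i-1}+1$ for $i\ge2$, and let $S_i=\sum_{j_i\le k<p_i}\|s^k\|$. Then $\sum_iS_i\le CN_\epsilon$. Also $u_{j_i}\le u_{q_{i-1}}$, because the steps in $\mathbb K_3$ halve the gradient. The first claim with $(k,j)=(p_i,j_i)$ yields
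\[
\omega_{\mathbb B_i}u_{p_i}^{1/2}\le10(1+S_i)\,u_{q_{i-1}}^{1/2}.
\]
Since the gradient norm at least halves from each index of a block to the next, we obtain by telescoping
\[
|\mathbb K_3|\le\sum_i\Big(1+\log_2\frac{u_{p_i}}{u_{q_i}}\Big)\le\log_2u_0+\sum_i\Big(1+2\log_2\frac{10(1+S_i)}{\omega_{\mathbb B_i}}\Big)\le\log_2u_0+C\sum_i\Big(S_i+\frac1{\omega_{\mathbb B_i}}\Big).
\]
The last sum is at most $CN_\epsilon$. \hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:spectrum}}
\textbf{Statement (i).} Let $k\in\mathbb K_4$. From $E\le\varepsilon_k\le3u_k^{1/2}$ we get $u_k\ge10^9$. Lemma~\ref{lem:ls}(ii) gives $\|s^k\|\le\varepsilon_k^{-1/2}\le1/8$. A backtracked step has length at least $\theta((1-\eta)E)^{1/\nu}\ge1$ by Lemma~\ref{lem:ls}(i), and a full NC step has length $\Gamma\lambda_k\ge E$. So iteration $k$ is a full SOL step.

By Lemma~\ref{lem:ls}(iii), we have $\|g_{k+1}+2\varepsilon_kd^k\|\le\frac12\varepsilon_k\|d^k\|$. It follows that $u_{k+1}\ge\frac32\varepsilon_k\|d^k\|$, and hence
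\begin{equation}\label{idle}
\|g_{k+1}+2\varepsilon_kd^k\|\le\tfrac13u_{k+1},\qquad u_{k+1}\le\tfrac52\varepsilon_k\|d^k\|\le\tfrac52\varepsilon_k^{1/2}\le5u_k^{1/4}\le u_k^{1/3}.
\end{equation}

\noindent\textbf{Statement (ii).} By \eqref{idle}, we have $\|d^k\|\le\varepsilon_k^{-1/2}\le5/(2u_{k+1})$. Thus $\sum_{k=p}^{q-1}\|d^k\|\le5/u_q\le1$, and $\|H_k-H_p\|\le1$ for $p\le k\le q$. For these $k$, Lemma~\ref{lem:cg}(i) and \eqref{idle} give
\begin{equation}\label{frozen}
\|H_pd^k+g_k\|\le\big(1+\tfrac94\varepsilon_k\big)\|d^k\|\le\tfrac52\varepsilon_k\|d^k\|\le u_k/8 .
\end{equation}
Let $p\le k<q$, and suppose that no eigenvalue of $H_p$ has modulus in $[u_{k+1},u_k^2]$. Let $\Pi$ be the spectral projector of $H_p$ for the eigenvalues of modulus less than $u_{k+1}$. Using \eqref{frozen} at index $k+1$, we get
\[
\|\Pi g_{k+1}\|\le\|\Pi H_pd^{k+1}\|+u_{k+1}/8\le u_{k+1}\|d^{k+1}\|+u_{k+1}/8\le u_{k+1}/4 .
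\]
Using \eqref{frozen} at index $k$, we get $\|(I-\Pi)d^k\|\le\|H_pd^k\|/u_k^2\le2/u_k$. The first inequality of \eqref{idle} then gives
\[
\|(I-\Pi)g_{k+1}\|\le4\varepsilon_k/u_k+u_{k+1}/3\le1+u_{k+1}/3\le u_{k+1}/2 .
\]
Adding the two bounds yields $u_{k+1}\le\frac34u_{k+1}$, a contradiction.

\medskip\noindent\textbf{Length of the run.} By (i), we have $1\le\ln u_q\le3^{-(q-p)}\ln(U_g/\epsilon)$, so $q-p\le\ln\ln(U_g/\epsilon)$. Moreover, $u_{k+2}^2\le u_{k+1}^{2/3}<u_{k+1}$ for $p\le k<q$. The intervals in (ii) for $k=p,p+2,p+4,\dots$ are therefore disjoint. There are $\lceil(q-p)/2\rceil$ of them, so $q-p\le2n$. \hfill$\Box$

\subsubsection{Proof of Theorem~\ref{thm:upper}}
We may assume $K_\epsilon\ge1$. By \eqref{basic}, we have $|\mathbb K_1|\le2N_\epsilon/\eta$. An index $k\in\mathbb K_2\cap\mathbb B$ satisfies $1<u_k<(E/\omega_{\mathbb B})^{1/a}$. Hence
\[
|\mathbb K_2\cap\mathbb B|\le1+a^{-1}\log_2(E/\omega_{\mathbb B})\le C/\omega_{\mathbb B},
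\]
and $|\mathbb K_2|\le CN_\epsilon$ by Lemma~\ref{lem:omega}. Together with Lemma~\ref{lem:exempt}, this shows that at most $CN_\epsilon+\log_2(U_g/\epsilon)$ indices lie outside $\mathbb K_4$. The number of maximal runs in $\mathbb K_4$ exceeds this count by at most one, and Lemma~\ref{lem:spectrum} bounds the length of each run. This proves the stated bound for every finite $K\le K_\epsilon$, and hence for $K_\epsilon$. \hfill$\Box$

\subsection{Proof of the lower bounds}\label{app:lower}

\subsubsection{Proof of Lemma~\ref{lem:kick}}
Let $v=(1,w)$, so that $1\le\|v\|\le1+\rho$. By \eqref{peak}, we have $g_k=-v$ and $H_k=\diag(0,\Lambda)-(1+3\rho)I$. By \eqref{wsmall} and \eqref{band},
\[
-v\T H_kv/\|v\|^2\in[1+2\rho,1+3\rho],\qquad\varepsilon_k\le1+\rho .
\]
Lemma~\ref{lem:cg}(iii) shows that \CG{} returns $(v,\mathrm{NC})$, and $\lambda_k\in[1+2\rho,1+3\rho]$. The trial steps have the form $\beta v$, and the first has $\beta=\Gamma\lambda_k/\|v\|\ge1$.

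For $\beta\ge\rho$, the peak vanishes at the trial point, so \eqref{ls} reads
\[
\beta-\beta w\T\Lambda\bar y-\tfrac12\beta^2w\T\Lambda w+2\rho>\tfrac\eta2\lambda_k\|v\|^2\beta^2 .
\]
If $\rho\le\beta\le3/2$, the left side is at least $0.9\beta$ and the right side is at most $0.8\beta$, so the test holds. If $\beta\ge4/\eta$, the left side is at most $2\beta$ and the right side is at least $2\beta$, so the test fails.

Consequently, the accepted step is either the first trial or has $\beta>3\theta/2$, and all rejected trials have $\beta>3/2$. In both cases $\theta\le\beta\le4/\eta$ and $\|s^k\|\ge\theta\lambda_k$. Finally, $|\bar y_j|\le\rho A_j^{-3}\le\rho w_j$ gives $\theta w_j/2\le\bar y_j+\beta w_j\le Mw_j$. Since $\beta>\rho$, the new point is plain. \hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:recover}}
Consider one iteration from a plain point $(t,y)$, and drop the index $k$. The gradient is $(-1,\Lambda y)$, so $1\le u\le3MA_J$ and \eqref{band} applies. The Hessian $H=\diag(0,\Lambda)$ is positive semidefinite, so the type is SOL. The equality in \eqref{model} shows that the full step decreases $F_0$ by at least $2\varepsilon\|d\|^2$.

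The residual $h=(h_0,h_1,\dots,h_J):=(H+2\varepsilon I)d+g$ satisfies $\|h\|\le\zeta u/2\le\rho/4$. The point $(t^+,y^+)=(t,y)+d$ is given by
\begin{equation}\label{step}
t^+-t=\frac{1+h_0}{2\varepsilon}\in\Big[\frac1{4\varepsilon},\frac1\varepsilon\Big],\qquad y_j^+=\frac{2\varepsilon y_j+h_j}{A_j^3+2\varepsilon}.
\end{equation}
Since $|h_j|\le1\le A_j^3Mw_j$, we have $|y_j^+|\le Mw_j$. So the new point is plain and the full step is accepted. From \eqref{step} and \eqref{wsmall} we also obtain
\begin{equation}\label{ybounds}
\|\Lambda y^+\|\le2\varepsilon\|y\|+\|h\|\le\frac\rho2u^a,\qquad|y_j^+-y_j|\le\frac{MA_j+1}{2\varepsilon}\le\frac{MA_j^3}\varepsilon\,w_j .
\end{equation}

\noindent\textbf{Statement (i).} If $u_k\ge3$, then $u_{k+1}\le1+\frac\rho2u_k^a\le u_k/2$. Hence $q$ exists. By \eqref{step}, the total increase of $t$ is at most $\kappa^{-1}\sum_{k=p}^qu_k^{-a}\le1/(\kappa(1-2^{-a}))$.

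\medskip\noindent\textbf{Statement (ii).} We have $\varepsilon_q\le u_q^a<2$. The first two claims thus follow from \eqref{step} and \eqref{ybounds}. Moreover, $\varepsilon_q\|d^q\|^2\ge1/(16\varepsilon_q)>2\rho$. The new peak vanishes near $x^p,\dots,x^q$ and raises $F(x^{q+1})$ by $2\rho$. The decrease therefore still exceeds $\varepsilon_q\|d^q\|^2$. So \eqref{ls} holds, and $\delta_q\ge1/(16\varepsilon_q)\ge u_q^2/(144\varepsilon_q)$.

\medskip\noindent\textbf{Statement (iii).} We show by downward induction on $i=J,\dots,1$ that the iterate with index $k=p+J-i$ satisfies
\begin{equation}\label{intact}
\frac{y^k_j}{w_j}\ge\frac\theta2-\frac{4M}{\kappa\theta}\sum_{l=i}^{J-1}\frac1{A_l}\qquad\text{for all }j\le i .
\end{equation}
For $i=J$ this is the hypothesis. The right side of \eqref{intact} is at least $\theta/2-8\rho^2/\theta\ge\theta/4$. Thus \eqref{intact} implies $u_k\ge A_i^3y_i^k\ge\theta A_i/4\ge3$. If $i\ge2$, it also implies
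\[
\varepsilon_k\ge\kappa(\theta A_i/4)^a\ge\kappa\theta A_{i-1}^4/4 .
\]
By \eqref{ybounds}, each ratio $y_j/w_j$ with $j\le i-1$ then changes by at most $4M/(\kappa\theta A_{i-1})$ in iteration $k$. This gives \eqref{intact} for $i-1$. Hence $u_k\ge3$ for $p\le k\le p+J-1$, and $q\ge p+J$. \hfill$\Box$

\subsubsection{Proof of Theorem~\ref{thm:lower}}
\textbf{Part 1.} Choosing the parameters. Fix a smooth convex function $W$ with $W=0$ on $(-\infty,0]$ and $W'=2$ on $[1,\infty)$. The hard function has the form
\[
F(t,y)=F_0(t,y)+\Psi(t,y)+W(t-T),\qquad x^0=0 .
\]
Here $\Psi\ge0$ is a finite sum of bumps with disjoint supports. Each bump is a peak or has profile $\frac\xi2\|s\|^2$ with $0<\xi\le1/c_{\rm sol}$. The derivatives of $\Psi$ and $W$ of orders one to three are bounded in operator norm by a constant $C$ that does not depend on $J$ or $\kappa$. Since $F_0$ is quadratic,
\[
\|\nabla^2F(x)-\nabla^2F(x')\|\le L\min\{1,\|x-x'\|\}\le L\|x-x'\|^\nu
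\]
for some $L=L(\nu,\eta,\theta)\ge1$. This is the constant in the theorem.

Let $\kappa=1$, $\tau=2\epsilon\le1$ and $\ell_0=(L\tau/H_f)^{1/(1+\nu)}$. Let $k_0$ be the largest integer such that
\[
\ell:=\big(\tau/(2^{k_0}\gamma_0)\big)^{1-a}\ge\ell_0 .
\]
Since $H_f\ge L\gamma_0$, we have $k_0\ge0$. Moreover,
\[
\ell<2\ell_0,\qquad k_0=\cO(\ln(1/\epsilon)),\qquad\Gamma\ge1,\qquad\omega_0=2^{-k_0(1-a)}\le1 .
\]
Set $T=\Delta_f/(\tau\ell)-1$, so that $T\ge cN_\epsilon$ for small $\epsilon$. Let $J$ be the largest integer in $[0,n-1]$ with $A_J\le\tau^{-\nu/12}$. For small $\epsilon$, uniformly in $n$,
\begin{equation}\label{Jbound}
J+1\ge c\min\{n,\ln\ln(1/\epsilon)\}.
\end{equation}
If $1\le u_k\le3MA_J$, then $\nu/2\le a\le1/2$ gives $\zeta_ku_k\le(3M)^{3/2}\tau^{\nu/2-\nu/8}$, which is at most $\rho/2$ for small $\epsilon$. So \eqref{band} holds as long as $\omega_k=1$.

\medskip\noindent\textbf{Part 2.} Raising $\omega_k$ to $1$. We start from $F_0$ and add bumps along the trajectory. Suppose that $x^k=(t,0)$ and $\omega_k\le1$, and add the bump at $x^k$ with profile $\frac\xi2\|s\|^2$. Then $g_k=(-1,0)$ is an eigenvector of $H_k$ with eigenvalue $\xi$. Lemma~\ref{lem:cg}(iii) gives the SOL direction $d^k=(1,0)/(\xi+2\omega_k)$. Its length exceeds $c_{\rm sol}/2\ge2\rho$, so the full step leaves the bump. This step decreases $F$ by $\|d^k\|>\eta\omega_k\|d^k\|^2$ and is accepted, with $g_{k+1}=g_k$.

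For \An{} we take one such step, with $\xi\in(0,1]$ chosen so that $\xi(\xi+2\omega_0)^\nu=1$. Then $\sigma_0=\xi\|d^0\|^{-\nu}=1$, and $\omega_1=1$. For \Au{} we take $k_0$ such steps with $\xi=1/c_{\rm sol}$. Each has $\delta_k<c_{\rm sol}\le c_{\rm sol}u_k^2/\varepsilon_k$ and doubles $\gamma_k$, so $\omega_{k_0}=1$. In both cases we reach a plain point $(t,0)$ with $t\le k_0+1$ and $\omega_k=1$.

\medskip\noindent\textbf{Part 3.} Placing the peaks. We continue the construction with $\omega_k$ held at $1$. From the plain point just reached, we follow Lemma~\ref{lem:recover} and add the peak at $x^{q+1}$. A \emph{cycle} starts at a peak. It consists of the step of Lemma~\ref{lem:kick} and then the steps of Lemma~\ref{lem:recover}, after which we add the next peak. Each cycle has at least $J+1$ iterations and increases $t$ by at most
\[
D:=4/\eta+1/(\kappa(1-2^{-a})).
\]
We start a new cycle whenever the current peak has $\bar t\le T-D/\theta$. When this fails, we add $W(t-T)$ and stop. For small $\epsilon$, at least $T/(2D)$ cycles are completed.

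\medskip\noindent\textbf{Part 4.} Checking that the methods follow this trajectory on the final $F$. The coordinate $t$ increases along the trajectory, and each new peak is centered at least $1/8$ beyond all earlier iterates. Its support therefore contains no earlier iterate and meets no earlier bump. All constructed iterates have $t\le T$. So later additions do not change $F$ or its derivatives at earlier iterates. They are also nonnegative, so every rejected trial point remains rejected. All SOL steps are full, so the extra acceptance rule of \Au{} changes nothing. It remains to check that $\omega_k$ stays equal to $1$.

For \Au, the NC steps satisfy $\|s^k\|\ge\theta\lambda_k$. The SOL steps either halve the gradient or satisfy $\delta_k\ge u_k^2/(144\varepsilon_k)$. Thus \eqref{double} never holds.

For \An, we need $\sigma_k\le1$. A SOL step between plain points and a full NC step have $\sigma_k=0$. A SOL step onto a peak has $\mathcal R_1=\|b\|\le2\rho$ and length at least $1/8$, so $\sigma_k\le128\rho\le1$. Now consider a backtracked NC step, and let $s=s^k/\theta$. Then $\|s\|>3/2$. The $t$-coordinate of $x^k+s$ is at most $T$, and $\Psi(x^k+s)\in[0,3\rho]$. With $Q$ as in \eqref{peak},
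\[
\mathcal R_0(x^k,s)=|\Psi(x^k+s)-Q(s)|\le2\rho+2\rho\|s\|+\tfrac12(1+3\rho)\|s\|^2\le\tfrac12(1+11\rho)\|s\|^2 .
\]
Hence $\sigma_k\le(1+11\rho)(2/3)^\nu\le1$, because $11\rho\le\nu\ln(3/2)$.

\medskip\noindent\textbf{Part 5.} Checking the assumptions. If $n>J+1$, add $\frac12\|z\|^2$ to $F$ in the remaining variables $z$, and start from $z=0$. All gradients and Hessian-vector products formed by the methods then have zero $z$-part, so the trajectory is unchanged.

Let $f(x)=\tau\ell F(x/\ell)$. The H\"older modulus of $\nabla^2f$ is at most $L\tau/\ell^{1+\nu}\le H_f$. The function $F$ is smooth and coercive, with $F(0)=0$ and
\[
F\ge-(T+1)+\tfrac12y\T\Lambda y+\tfrac12\|z\|^2 .
\]
So the function value gap of $f$ is at most $\Delta_f$. On $\mathscr L_f(x^0)$, we also get
\[
\|\nabla^2f\|\le(\tau/\ell)(A_J^3+C),\qquad\|\nabla f\|\le C\tau+\big(2\Delta_fA_J^3\tau/\ell\big)^{1/2}.
\]
Since $A_J^3\tau/\ell\le H_f\tau^{\nu/4}$, both bounds tend to zero with $\epsilon$, uniformly in $n$. Hence Assumptions~\ref{as:1} and~\ref{as:2} hold for small $\epsilon$.

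Every constructed iterate has $\partial F/\partial t=-1$, and so $\|\nabla f\|\ge2\epsilon$ there. Therefore $K_\epsilon\ge(J+1)T/(2D)$, and \eqref{Jbound} completes the proof. \hfill$\Box$

\subsubsection{Proof of Theorem~\ref{thm:phi}}
Let $a=\nu/(1+\nu)$ and $\epsilon=\tau/2$. At least one of the following cases occurs.

\medskip\noindent\textbf{Case 1.} There are $\gamma\ge1$ and $\kappa\in(0,1]$ such that $\kappa\gamma^{1-a}u^a\le\phi(u)\le\gamma^{1-a}u^a$ for all small $u$. Use the preceding construction with this $\kappa$, with $\ell=(\tau/\gamma)^{1-a}$ and with $n$ large. Part~2 is omitted, and there is no update of $\omega_k$ to check. Since $3MA_J\tau\to0$, condition \eqref{band} holds for small $\epsilon$. The H\"older modulus of $\nabla^2f$ is at most $L\gamma$. For $H_f\ge L\gamma$, the ratio $K_\epsilon/N_\epsilon$ is thus at least a positive multiple of $\ln\ln(1/\epsilon)$.

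\medskip
In the other two cases, we take $n=1$, $x^0=0$ and $\ell=\tau^{1/(1+\nu)}$. The scaled damping at a point with $|F'|=1$ is then $\omega:=\phi(\tau)/\tau^a$. The functions $F$ below are coercive, and their first three derivatives are bounded by an absolute constant. The assumptions therefore hold for large $H_f$ and small $\tau$, provided that the gap of $F$ is at most $G:=\Delta_f/(\tau\ell)$. Note that $G/N_\epsilon$ does not depend on $\tau$.

\medskip\noindent\textbf{Case 2.} We have $\omega\to\infty$ along a sequence $\tau\to0$. Take $F(t)=-t+W(t-T)$ with $T=G-1$. The steps in $[0,T]$ have length $1/(2\omega)$, so $K_\epsilon\ge\lfloor2\omega T\rfloor$. Hence $K_\epsilon/N_\epsilon\to\infty$.

\medskip\noindent\textbf{Case 3.} We have $\omega\to0$ along a sequence $\tau\to0$. Take $T=(G-1)/\omega-1$ and
\[
F(t)=\omega\big(-t+W(t-T)\big)-\frac{1-\omega}{2\pi}\sin(2\pi t)+\frac{1-2\omega}{4\pi^2}\big(1-\cos(2\pi t)\big).
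\]
At each integer $t\le T$, we have $F'=-1$ and $F''=1-2\omega$. By Lemma~\ref{lem:cg}(iii), the output is the SOL direction $d=1$. If $t+1\le T$, the full step decreases $F$ by $\omega>\eta\omega$ and is accepted. So $K_\epsilon\ge\lfloor T\rfloor$, and again $K_\epsilon/N_\epsilon\to\infty$. \hfill$\Box$

\subsection{Proof of the results in Section~\ref{sec:new}}\label{app:new}

\subsubsection{Proof of Lemma~\ref{lem:accept}}
The method is monotone and $\|s^k\|\le r_k\le1$, so \eqref{taylor} applies. The hypothesis says that $H_fr_k^\nu\le\varepsilon_k/2$. By \eqref{model} and Lemma~\ref{lem:cg}(ii), the quadratic model decreases by at least $\frac12\varepsilon_k\|s^k\|^2$ for both types. Hence
\[
f(x^k+s^k)\le f(x^k)-\tfrac14\varepsilon_k\|s^k\|^2 .
\]
If $\|s^k\|=r_k$, this is \eqref{acc-a}. Otherwise $s^k$ is an untruncated SOL direction, and
\[
\|\nabla f(x^k+s^k)\|\le\big(\tfrac94\varepsilon_k+H_fr_k^\nu\big)r_k\le3\varepsilon_kr_k=m_k/2,
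\]
so \eqref{acc-b} holds.

If $r_k<1$, let $j<k$ be the last rejected iteration. Then $r_k=r_j/2$ and $12H_fr_j^{1+\nu}>m_j\ge m_k$. This proves the lower bound on $r_k$. \hfill$\Box$

\subsubsection{Proof of Theorem~\ref{thm:new-global}}
For $k<K_\epsilon$ we have $m_k>\epsilon$. By Lemma~\ref{lem:accept}, the radius before and after each such iteration is at least $\underline r:=\frac1{24}(\epsilon/H_f)^{1/(1+\nu)}$. We count three kinds of iterations.
\begin{itemize}
\item At most $24\Delta_f/(\epsilon\underline r)=576N_\epsilon$ iterations satisfy \eqref{acc-a}.
\item At most $1+\log_2(U_g/\epsilon)$ iterations satisfy \eqref{acc-b}, since each of them halves $m_k$.
\item At most $\log_2(1/\underline r)\le\log_2(24H_f/\epsilon)$ iterations are rejected.
\end{itemize}
Adding the three counts gives the bound. \hfill$\Box$

\subsubsection{Proof of Theorem~\ref{thm:new-local}}
Choose $\delta\in(0,1]$ and $0<\mu\le L_g$ such that $\mu I\preceq\nabla^2f(x)\preceq L_gI$ whenever $\|x-x^*\|\le\delta$. At an iterate in this ball, the type is SOL, and Lemma~\ref{lem:cg}(i) gives $\|s^k\|\le\|d\|\le\|g_k\|/\mu$.

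We first use the capture argument of \cite{Bert16}, as in \cite[Lemma~9]{ZZH26}. Let $\delta'=\delta/(1+L_g/\mu)$ and
\[
S=\big\{x:\|x-x^*\|\le\delta,\ f(x)\le f(x^*)+\tfrac\mu2\delta'^2\big\}.
\]
If $x^k\in S$, then $\|x^k-x^*\|\le\delta'$, so $\|x^{k+1}-x^*\|\le\delta$. By monotonicity, $x^{k+1}\in S$. Since $x^*$ is an accumulation point, all late iterates lie in $S$ and $f(x^k)\downarrow f(x^*)$. Strong convexity on the ball gives $x^k\to x^*$. Thus $m_k\to0$, and Lemma~\ref{lem:accept} gives $\varepsilon_k\to0$.

Since $m_k$ is positive and tends to zero, there are arbitrarily large $k$ with $m_k=\|g_k\|$. For every sufficiently large $k$ with this property, we have $\|d\|\le m_k/\mu=6\varepsilon_kr_k/\mu\le r_k$, so $s^k=d$. For such $k$, \eqref{model}, \eqref{taylor} and Lemma~\ref{lem:cg}(i) also give
\begin{align}
f(x^k+d)-f(x^k)&\le-\tfrac\mu2\|d\|^2+\tfrac12H_f\|d\|^{2+\nu}\le0,\notag\\
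\|\nabla f(x^k+d)\|&\le\big(\tfrac94\varepsilon_k+H_f(\|g_k\|/\mu)^\nu\big)\|g_k\|/\mu\le m_k/2 .\label{localrate}
\end{align}
So the step is accepted, $r_{k+1}=r_k$ and $m_{k+1}=\|g_{k+1}\|$. By induction, the same holds at all later iterations.

The radius is therefore eventually constant, and $\varepsilon_k=\cO(\|g_k\|)$. Now \eqref{localrate} gives $\|g_{k+1}\|=\cO(\|g_k\|^{1+\nu})$. The claim follows from $\mu\|x^k-x^*\|\le\|g_k\|\le L_g\|x^k-x^*\|$. \hfill$\Box$

\section{Capped conjugate gradient method}\label{app:cg}
The procedure $\CG(H,g,\varepsilon,\zeta)$ is Algorithm~1 of \cite{ROW20}; it is restated in \cite[Appendix~B]{ZZH26}. It applies CG, started at zero, to $(H+2\varepsilon I)d=-g$, and it monitors the curvature of the vectors it generates. It is deterministic, and it accesses $H$ only through products with vectors in the Krylov space generated by $g$. We assume exact arithmetic.

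\begin{lemma}\label{lem:cg}
Let $H$ be symmetric, $g\ne0$, $\varepsilon>0$ and $\zeta\in(0,1)$. Then $\CG(H,g,\varepsilon,\zeta)$ returns a vector $d\neq0$ and a type with the following properties.
\begin{enumerate}
\item[\rm(i)] For type SOL,
\[
\varepsilon\|d\|^2\le d\T(H+2\varepsilon I)d=-g\T d,\qquad\|(H+2\varepsilon I)d+g\|\le\zeta\varepsilon\|d\|/2 .
\]
In particular, $\|d\|\le\|g\|/\varepsilon$.
\item[\rm(ii)] For type NC, we have $d\T Hd<-\varepsilon\|d\|^2$.
\item[\rm(iii)] If $g\T Hg<-\varepsilon\|g\|^2$, the output is $(-g,\mathrm{NC})$. If $Hg=\xi g$ with $\xi\ge0$, the output is $(-g/(\xi+2\varepsilon),\mathrm{SOL})$.
\end{enumerate}
\end{lemma}

Statements (i) and (ii) follow from \cite[Lemma~3]{ROW20} and the orthogonality of the CG residual to the CG iterate. For (iii), the procedure begins by testing the curvature along $-g$, and it returns this vector if the curvature of $H$ is below $-\varepsilon$. If $g$ is an eigenvector with a nonnegative eigenvalue, the first CG step solves the system exactly.

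\end{document}
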